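# An integral test for the solvability of convex elliptic problems of optimal control in Orlicz–Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ solve a linear elliptic Dirichlet problem with right-hand side $f$ in a smooth bounded domain of $\mathbf R^n$, $n\ge3$. We ask when $J(f)=\int_\Omega v(x,u,f)\,dx+c\|f\|^2_{W^{1,2}}$ attains its minimum in the Orlicz–Sobolev space $W_0^1L_M^*(\Omega)$. The integrand is convex and $C^1$ in $(u,f)$, with $v(x,u,0)\le a(1+M(u))$. Its growth in $f$ is unrestricted.

We prove that a $C^1$ optimal control exists if $n\le5$, or if an explicit integral of $M$ diverges. For $n\ge7$ we also assume that $M(t)/t^q$ is eventually nondecreasing for some $q>(n-2)/(n-6)$. Whenever the integral converges, we construct, for the Laplacian, a smooth convex integrand with a Lavrentiev gap and no bounded critical point.

The threshold lies beyond the Sobolev imbedding. On the logarithmic scale it is $\exp(t^2\log^3t)$ for $n=6$ and $t^{2n/(n-6)}(\log t)^{(2n+6)/(n-6)}$ for $n\ge7$.

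*AMS Subject Classification:* 49J20, 49N60, 46E30.

## 1. Preliminaries

**1.1. Function spaces.** Throughout, $\Omega\subset\mathbf R^n$ is a smooth bounded domain and $n\ge3$. We denote by $M$ an N-function and by $L_M^*(\Omega)$ its Orlicz space, with norm $\|\cdot\|_M$ (see [2]). Recall that $M(t)/t$ is nondecreasing for $t>0$.

As in [1], $W_0^1L_M^*(\Omega)$ is the weak\* closure of $C_0^\infty(\Omega)$ in the first order Orlicz–Sobolev space. It contains all functions of $C^1(\overline\Omega)$ that vanish on $\partial\Omega$. We write $H=W_0^{1,2}(\Omega)$ and extend elements of $H$ by zero. Under the assumption of [1],
$$M(t)\ge t^p\quad\text{for large }t,\text{ with some }p>n,\tag{1.1}$$
we have $W_0^1L_M^*(\Omega)\subset H\cap L^\infty(\Omega)$. We assume (1.1) only where it is mentioned.

**1.2. The optimization problem.** Let $A$ be a uniformly elliptic operator of second order with coefficients in $C^\infty(\overline\Omega)$. Suppose that the problem $Au=f$, $u|_{\partial\Omega}=0$ is uniquely solvable, and write $u=Rf$. For a fixed $c>0$ consider
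$$J(f)=\int_\Omega v(x,Rf,f)\,dx+c\|f\|^2_{W^{1,2}(\Omega)}\to\min.\tag{1.2}$$

Lahrech and Addou [1] give conditions for a critical point of $J$ in $W_0^1L_M^*(\Omega)$ to be a strict local minimum. Their growth hypothesis, with a constant in place of an integrable function, is
$$|v|+|D_{(u,f)}v|+|D^2_{(u,f)}v|\le a\,(1+M(u)+M(f)).\tag{1.3}$$
The cost, however, controls only the $W^{1,2}$ norm of $f$. So even for convex $v$ it is not clear that such a critical point exists. We ask: *for which $n$ and $M$ does every convex problem (1.2) have a solution in $W_0^1L_M^*(\Omega)$?*

Let $\mathcal V_M$ be the class of functions $v$ that are convex in $(u,f)$, are continuous on $\overline\Omega\times\mathbf R^2$ together with $v_u$ and $v_f$, and satisfy
$$v(x,u,0)\le a\,(1+M(u))$$
for some $a$. For $s>0$ put
$$\kappa(s)=\begin{cases}1,&n\le5,\\ 1/\log(e+1/s),&n=6,\\ s^{(n-6)/n},&n\ge7,\end{cases}$$
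and let $\kappa(0)=0$. The answer depends on
$$\mathcal I(M)=\int_1^\infty\Big[t^2\,\kappa\Big(\frac1{M(t)}\Big)\Big]^{\frac n{2n+6}}\frac{dt}t .$$
For the existence theorem in dimensions $n\ge7$ we also need:
$$M(t)/t^q\ \text{ is nondecreasing for large }t,\text{ for some }q>\frac{n-2}{n-6}.\tag{1.4}$$
No $\Delta_2$-condition is used.

**1.3. Related results.** Casas and Wachsmuth [3] prove that unconstrained optimal controls are bounded when the cost is quadratic and the state equation is semilinear.

If $v$ does not depend on $f$, the Euler equation of (1.2) is a semilinear equation of sixth order for $u$. For such equations Luckhaus [4] treats growth up to the Sobolev exponent. Grunau and Sweers [5] and Schnieders and Sweers [6] allow faster growth on one side at the price of a restriction on the other. These three papers concern Dirichlet boundary conditions. Theorem 2.1 allows supercritical growth on both sides in $u$, and arbitrary growth in $f$.

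For convex integrands depending on a gradient, Lavrentiev gaps go back to Zhikov [7], and boundedness under Orlicz growth is studied in [8]. The difficulty here is that truncating $f$ changes $u$ everywhere. The idea of cutting off along the level sets of a dominating potential is taken from Hedberg [9]. We also use the iteration of De Giorgi and Stampacchia [10].

**1.4. Newtonian potentials and three lemmas.** Let $\Gamma$ be the fundamental solution of $-\Delta$, and let $Ph=\Gamma*h$. We have
$$|Rh|\le C\,P|h|\quad\text{in }\Omega.\tag{1.5}$$
For $A+\lambda$ with large $\lambda$ this is the classical bound on the Green function. It passes to $A$ by iterating the resolvent identity more than $n/2$ times.

For compactly supported $0\le h\in L^1$ and $t>0$, the weak type inequality and the maximum principle for potentials [11] give
$$|\{Ph>t\}|\le C\big(\|h\|_1/t\big)^{\frac n{n-2}},\tag{1.6}$$
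$$P\big(h\,1_{\{Ph\le t\}}\big)\le t\quad\text{in }\mathbf R^n.\tag{1.7}$$

We need the following form of the sharp Sobolev imbeddings. They are due to Peetre [12] and, in the limiting case, to Hansson [13] and Brezis and Wainger [14].

**Theorem 1.1.** *For $\phi\in H$,*
$$\int_0^\infty t\,|\{|\phi|>t\}|^{\frac{n-2}n}dt\le C\|\nabla\phi\|_2^2.$$
*For $n\ge6$ and $z\in W^{3,2}(\Omega)$,*
$$\int_0^\infty t\,\kappa\big(|\{x\in\Omega:|z|>t\}|\big)\,dt\le C\|z\|^2_{W^{3,2}(\Omega)}.$$

The second inequality will be applied to $z=P\phi$, for which $\|z\|_{W^{3,2}(\Omega)}\le C\|\nabla\phi\|_2$.

Call $\sigma$ a *multiplier* if $\phi\mapsto\sigma\phi$ is bounded on $H$, and put
$$\mathcal E_\sigma(\phi)=\int_\Omega\nabla\phi\cdot\nabla(\sigma\phi)\,dx.$$

**Lemma 1.1.** *If $w\in W^{1,2}_{\rm loc}(\mathbf R^n)$ is positive and superharmonic, then*
$$\int\phi^2\frac{|\nabla w|^2}{w^2}\le4\int|\nabla\phi|^2,\qquad\phi\in H.\tag{1.8}$$
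*Hence every bounded $\sigma$ with $|\nabla\sigma|\le C|\nabla w|/w$ is a multiplier. If $0<\sigma\le1$ is superharmonic, then $\sigma$ is a multiplier and $\|\nabla(\sigma\phi)\|_2^2\le2\mathcal E_\sigma(\phi)$.*

*Proof.* By density we may take $\phi\in C_0^\infty(\Omega)$. The well-known inequality (1.8) follows by testing $-\Delta w\ge0$ with $\phi^2/w$. A bounded superharmonic $\sigma$ lies in $W^{1,2}_{\rm loc}$, and
$$2\mathcal E_\sigma(\phi)-\|\nabla(\sigma\phi)\|_2^2=\int(2\sigma-\sigma^2)|\nabla\phi|^2+\int\nabla\sigma\cdot\nabla\big((1-\sigma)\phi^2\big)\ge0.\qquad\blacksquare$$

The next lemma is a variant of the classical 3G inequality. We write $K_z=K(\cdot-z)$.

**Lemma 1.2.** *Let $K>0$ be radial and nonincreasing, with $K(x/2)\le2^{n-2}K(x)$. For $h\ge0$,*
$$P(K_zh)(x)\le2^{n-2}\Big(K_z(x)\,Ph(x)+\Gamma_z(x)\int_{|y-z|<|x-z|}K_zh\,dy\Big).$$
*In particular, $P(\Gamma_zh)\le2^{n-1}(\sup Ph)\,\Gamma_z$.*

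*Proof.* If $|y-z|\ge|x-z|/2$, then $K_z(y)\le2^{n-2}K_z(x)$. Otherwise $\Gamma(x-y)\le2^{n-2}\Gamma_z(x)$. ∎

**Lemma 1.3.** *Let $v\in\mathcal V_M$. Then $J:H\to(-\infty,+\infty]$ has a unique minimizer $f$. Let $u=Rf$. For a multiplier $\sigma$ with $0<\inf_\Omega\sigma\le\sup_\Omega\sigma<\infty$, put*
$$u_\sigma=u-\frac{R(\sigma f)}\sigma .$$
*Then, with $C$ independent of $\sigma$,*
$$\mathcal E_\sigma(f)\le C\int_\Omega\sigma\,\big(1+M(u_\sigma)\big)\,dx.\tag{1.9}$$

*Proof.* Let $b_1=v_u(x,0,0)$, $b_2=v_f(x,0,0)$ and $b=R^*b_1+b_2$. The function $b$ is bounded by (1.5). The integrand
$$\hat v=v-v(x,0,0)-b_1u-b_2f+c\Big(f+\frac b{2c}\Big)^2$$
is nonnegative and convex in $(u,f)$, and $\hat v(x,u,0)\le C(1+M(u))$. Up to an additive constant, $J(f)=\int\hat v(x,Rf,f)+c\|\nabla f\|_2^2$. So $J$ is strictly convex, coercive, lower semicontinuous and finite at $0$. It therefore has a unique minimizer $f$.

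Let $f_\varepsilon=(1-\varepsilon\sigma)f$. For small $\varepsilon>0$ we have, at each point, the convex combination
$$(Rf_\varepsilon,f_\varepsilon)=(1-\varepsilon\sigma)\,(u,f)+\varepsilon\sigma\,(u_\sigma,0).$$
Therefore
$$0\le J(f_\varepsilon)-J(f)\le\varepsilon\int_\Omega\sigma\,\hat v(x,u_\sigma,0)\,dx-2c\,\varepsilon\,\mathcal E_\sigma(f)+O(\varepsilon^2).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

## 2. Necessary and sufficient conditions for the existence of an optimal control

**Theorem 2.1.** *Suppose that $\mathcal I(M)=\infty$ and, if $n\ge7$, that (1.4) holds. Then for every $v\in\mathcal V_M$ the minimizer of $J$ on $H$ belongs to $W^{2,r}(\Omega)$ for all $r<\infty$. In particular, it belongs to $C^1(\overline\Omega)$ and to $W_0^1L_M^*(\Omega)$.*

*Proof.* Let $f$ be the minimizer, $u=Rf$ and $U=P|f|$. Constants may depend on the data and on $f$.

**Step 1. It suffices to prove that $U$ is bounded.** Suppose that it is. Take $\sigma=P\varphi$ with $0\le\varphi\in C_0^\infty(\Omega)$, $\varphi\ne0$. By (1.5) and Lemma 1.2, $|u_\sigma|\le C$ independently of $\varphi$. Hence (1.9) gives
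$$\frac12\int\varphi f^2\le\int\sigma|\nabla f|^2+\frac12\int\varphi f^2=\mathcal E_\sigma(f)\le C\int_\Omega\sigma\le C\int\varphi .$$
Thus $f$ is bounded, and so is $u$. Variations in $C_0^\infty(\Omega)$ now give
$$2c(-\Delta f+f)=-v_f(x,u,f)-R^*\big[v_u(x,u,f)\big]\in L^\infty(\Omega),$$
and the conclusion follows by elliptic regularity.

If $n\le5$, then $U$ is bounded, because $f\in L^{2n/(n-2)}$ and $2n/(n-2)>n/2$. From now on *we assume that $n\ge6$ and that $U$ is unbounded, and we prove that $\mathcal I(M)<\infty$.*

**Step 2. Notation.** For $t>0$ and integers $j\ge0$ put
$$m(t)=\int_{\{U>t\}}|f|,\qquad U_t=P\big(|f|1_{\{U>t\}}\big),\qquad r_j=\big(2^{-j}m(2^j)\big)^{\frac1{n-2}}.$$
By (1.7),
$$U\le t+U_t.\tag{2.1}$$
So $m(t)>0$ for all $t$, and $r_j$ decreases to $0$. By (1.6), $|\{U>2^{j+1}\}|\le Cr_j^n$. Note also that $\inf_\Omega U>0$.

If $n\ge7$, condition (1.4) allows us to fix $\beta,\gamma>0$ with
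$$\beta<\frac{n-6}2,\qquad n-\beta q<\gamma<n-2-\beta.$$
In this case we define the nonincreasing sequence
$$\rho_i=\max_{0\le j\le i}2^{-(i-j)/\beta}r_j .$$
The bound on the level sets of $U$, together with $|\Omega|\le Cr_0^n$, gives
$$|\{x\in\Omega:U>\lambda\}|\le C\rho_i^n\,(2^i/\lambda)^{n/\beta},\qquad0<\lambda\le2^{i+1}.\tag{2.2}$$

**Step 3. The radii cannot be too small.** We claim that there are $C_0,\varepsilon_0>0$ such that, for all $i\ge0$,
$$M(C_02^i)\,r_i^4\ge\varepsilon_04^i\quad(n=6),\qquad M(C_02^i)\,\rho_i^6\ge\varepsilon_04^i\quad(n\ge7).\tag{2.3}$$

Let $t=2^i$ and $t\le\tau<\tau+\xi\le2t$. Put
$$f_0=|f|1_{\{U\le\tau\}},\qquad f_1=|f|1_{\{U>\tau\}},\qquad V=\min(U,2t).$$
By (1.7), $Pf_0\le V$. If $n=6$, let $K=\Gamma$ and $\omega=1$. If $n\ge7$, write $\rho=\rho_i$ and let
$$K(x)=\Gamma(x)\big(1+(|x|/\rho)^{n-2-\gamma}\big),\qquad\omega(x)=(1+|x|/\rho)^{-\beta}.$$
In both cases $K$ is superharmonic and satisfies the hypotheses of Lemma 1.2. We first show that
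$$P(K_zf_0)(x)+t\,\Gamma_z(x)\le CK_z(x)\big(V(x)+t\,\omega(x-z)\big),\qquad x,z\in\Omega.\tag{2.4}$$

For $n=6$ this follows at once from Lemma 1.2. Let $n\ge7$. Then $\Gamma\le CK\omega$, and
$$\int_{B_\rho(z)}K_zf_0\le2Pf_0(z)\le4t.$$
Now let $\rho\le r\le2\operatorname{diam}\Omega$. The set $B_r(z)\cap\Omega$ has measure at least $r^n/C$, and on it
$$V\ge Pf_0\ge C^{-1}r^{2-n}\int_{B_r(z)}f_0.$$
So (2.2) implies $\int_{B_r(z)}f_0\le Ct\,r^{n-2}(\rho/r)^\beta$. Summing over dyadic annuli, we obtain
$$\int_{B_r(z)}K_zf_0\le Ct\,(r/\rho)^{n-2-\gamma-\beta}.$$
Lemma 1.2 now gives (2.4).

We apply (1.9) to the superharmonic function
$$\sigma=\min(1,\Sigma),\qquad\Sigma=\xi^{-1}K*f_1 .$$
Since $\Sigma\ge U_\tau/\xi$, (2.1) shows that $\sigma=1$ on $\{U\ge\tau+\xi\}$.

At points where $\sigma=1$ we have $u_\sigma=R((1-\sigma)f)$, so $|u_\sigma|\le CV$ by (1.5) and (1.7). At points where $\sigma<1$ we have $U=V$, and
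$$|u_\sigma|\le C\Big(V+\frac{P(\Sigma f_0)+U_\tau}\Sigma\Big).$$
Integrate (2.4) against $\xi^{-1}f_1(z)\,dz$ and use $\xi\le t$. It follows that, throughout $\Omega$,
$$|u_\sigma|\le C\lambda,\qquad\lambda:=V+t\,\frac{(K\omega)*f_1}{K*f_1},\qquad C^{-1}\le\lambda\le3t.$$
Fix $C_0$ so that $C\lambda\le C_0t$ in the first of these inequalities.

If $n=6$, the right side of (1.9) is at most
$$CM(C_0t)\int_\Omega\Sigma\le CM(C_0t)\,m(\tau)/\xi.$$

If $n\ge7$, then (1.4) gives $1+M(u_\sigma)\le CM(C_0t)(\lambda/t)^q$. By Jensen's inequality,
$$\Sigma\,(\lambda/t)^q\le C\,\Sigma\,(V/t)^q+C\xi^{-1}(K\omega^q)*f_1 .$$
By (2.2), the symmetric decreasing rearrangement of $V1_\Omega$ is at most $Ct\omega$. The Hardy–Littlewood inequality and $\gamma+\beta q>n$ yield
$$\int_\Omega K_z(V/t)^q\le C\int_{\mathbf R^n}K\omega^q\le C\rho^2.$$
Hence the right side of (1.9) is at most $CM(C_0t)\rho^2m(\tau)/\xi$.

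Put $\Lambda=M(C_0t)$ if $n=6$, and $\Lambda=M(C_0t)\rho^2$ if $n\ge7$. By Lemma 1.1, $\|\nabla(\sigma f)\|_2^2\le C\Lambda m(\tau)/\xi$. The inequalities of Hölder and Sobolev, with (1.6), give
$$m(\tau+\xi)\le\|\sigma f\|_{\frac{2n}{n-2}}\,|\{U_\tau>\xi\}|^{\frac{n+2}{2n}}\le C\Lambda^{1/2}\big(m(\tau)/\xi\big)^{\frac n{n-2}}.$$

Apply this with $\tau=(2-2^{-k})t$ and $\xi=2^{-k-1}t$, for $k=0,1,\dots$. The usual iteration shows that $m(2t)=0$ if the quantity
$$\Lambda^{1/2}\,t^{-\frac n{n-2}}\,m(t)^{\frac2{n-2}}=\Lambda^{1/2}r_i^2/t$$
is smaller than a fixed positive constant. Since $m(2t)>0$, we have $\Lambda r_i^4\ge\varepsilon_0t^2$. As $r_i\le\rho_i$ for $n\ge7$, this proves (2.3).

**Step 4. The energy above a level.** Put
$$\eta_j=\min\big(1,(2^{-j}U-1)_+\big),\qquad e_l=4^l\kappa(r_l^n).$$
Each $\eta_j$ is a multiplier by Lemma 1.1. We claim that
$$\sum_{l\ge j+2}e_l\le C\|\nabla(\eta_jf)\|_2^2,\qquad j\ge0.\tag{2.5}$$
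In particular, $\sum e_l<\infty$.

Let $\phi=\eta_j|f|$ and $a_l=|\{x\in\Omega:U>2^l\}|$. By (1.7), $U\le2^{j+1}+P\phi$. Thus $\{U>2^l\}\subset\{P\phi>2^{l-1}\}$ for $l\ge j+2$, and Theorem 1.1 gives
$$\sum_{l\ge j+2}4^l\kappa(a_l)\le C\|\nabla\phi\|_2^2.$$

If $n=6$, then $r_l^4\le\|f\|_3\,a_l^{2/3}$. So $r_l^6\le Ca_l$, and (2.5) follows.

If $n\ge7$, it remains to consider those $l\ge j+2$ for which $a_l<r_l^n$. Put $k_l=2^{l-1}r_l^{-2}$. Since $\phi=|f|$ on $\{U>2^l\}$,
$$2k_lr_l^n=m(2^l)\le k_la_l+\int(\phi-k_l)_+ .$$
For these $l$ we obtain $r_l^n\le\sum_{i\ge0}2^i|\{\phi>2^ik_l\}|$, and therefore
$$e_l=4k_l^2r_l^{n-2}\le4\sum_{i\ge0}2^{-i}\,(2^ik_l)^2\,|\{\phi>2^ik_l\}|^{\frac{n-2}n}.$$
As $k_{l+1}\ge2k_l$, the first part of Theorem 1.1 bounds the sum over these $l$ by $C\|\nabla\phi\|_2^2$. This proves (2.5).

**Step 5. A slowly increasing weight.** When $\sigma$ varies slowly, the two terms of $u_\sigma$ nearly cancel. We use this to construct weights $\sigma_j$ against which the energies are still summable.

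Let $\varepsilon>0$ be small. We define numbers $T_j>0$, $E_j$ and $\mu$ as follows.

- If $n=6$, let $M(T_j)=\varepsilon r_j^{-2}$ and $E_j=e_j$. Put $\mu=3/4$ and $q=\delta=1$.
- If $n\ge7$, let $M(T_j)=\varepsilon4^j\rho_j^{-6}$ and $\delta=(n-6)/\beta-2>0$. Put
$$E_j=4^j\rho_j^{n-6}=\max_{0\le l\le j}2^{-\delta(j-l)}e_l .$$
Fix $\mu<1$ with $\mu q>n/(n-2)$, which is possible by (1.4).

Then $T_j$ increases to infinity. By (2.3), $T_j\le C_02^j$ for all $j$ when $\varepsilon$ is small. By convexity if $n=6$, and by (1.4) if $n\ge7$,
$$M(yT)\le C+y^qM(T),\qquad0\le y\le1,\ T>0.\tag{2.6}$$

For a small $\theta>0$ put
$$d_0=0,\qquad d_j=\theta\,2^{-j}(T_j-T_{j-1}),\qquad\sigma_0=1,\qquad\sigma_{j+1}=(1+d_j)\sigma_j .$$
Since $d_j\le\theta C_0$, we can choose $\theta$, independently of $\varepsilon$, so that
$$1+d_j\le\min\big(5/4,\ 2^{\delta/2},\ 2^{(1-\mu)/2}\big).\tag{2.7}$$
We shall prove that, for suitable $\theta$ and $\varepsilon$,
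$$S:=\sum_{j\ge0}\sigma_jE_j<\infty.\tag{2.8}$$

Replace $d_j$ by $0$ for $j>N$. Then $S$ is finite, and it suffices to bound it independently of $N$. In the rest of this step, constants do not depend on $N$, $\theta$ or $\varepsilon$. Take
$$\sigma=1+\sum_jd_j\sigma_j\eta_j .$$
Split $\Omega$, up to a null set, into $\Omega_0=\{U\le2\}$ and $\Omega_i=\{2^i<U\le2^{i+1}\}$, $i\ge1$. On $\Omega_i$ we have
$$\sigma_i\le\sigma\le\sigma_{i+1},\qquad\frac{|\nabla\sigma|}\sigma\le2d_i\frac{|\nabla U|}U\le\frac{|\nabla U|}{2U}.$$
Moreover $\sigma\le1+U$, so $\int_\Omega\sigma\le C$.

*The left side of (1.9).* Let $\phi=\sqrt\sigma f$. By (1.8),
$$\mathcal E_\sigma(f)=\int|\nabla\phi|^2-\frac14\int\phi^2\frac{|\nabla\sigma|^2}{\sigma^2}\ge\frac34\int|\nabla\phi|^2\ge\frac1C\int\sigma\Big(|\nabla f|^2+f^2\frac{|\nabla U|^2}{U^2}\Big).$$
We also have
$$|\nabla(\eta_jf)|^2\le8\Big(|\nabla f|^2+f^2\frac{|\nabla U|^2}{U^2}\Big)1_{\{U>2^j\}},\qquad\sum_jd_j\sigma_j1_{\{U>2^j\}}\le2\sigma.$$
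Multiply (2.5) by $d_j\sigma_j$ and sum over $j$. This gives $\sum_{l\ge2}(\sigma_{l-1}-1)e_l\le C\mathcal E_\sigma(f)$. By (2.7), $S\le C\sum\sigma_le_l$. Hence
$$S\le C+C\,\mathcal E_\sigma(f).\tag{2.9}$$

*The right side of (1.9).* We have $\sigma u_\sigma=\sum_jd_j\sigma_jD_j$, where
$$D_j=\eta_ju-R(\eta_jf)=\eta_jR\big((1-\eta_j)f\big)-(1-\eta_j)R(\eta_jf).$$
Let $w_j=\min(1,2^{-j}U_{2^j})$. By (2.1), $\eta_j\le w_j$. Also $U\le2^{j+1}$ wherever $\eta_j<1$. So (1.5) and (1.7) give $|D_j|\le C2^jw_j$. On $\Omega_i$ it follows that
$$|u_\sigma|\le C\theta\sum_{j\ge1}(T_j-T_{j-1})\frac{\sigma_j}{\sigma_i}\,w_j .$$

If $i\ge1$, the terms with $j<i$ add up to at most $T_{i-1}$, and $w_{i-1}=1$ on $\Omega_i$. For $j\ge i$ we have $w_j\le2^{i+1-j}$, so (2.7) gives
$$\frac{\sigma_j}{\sigma_i}\,w_j\le2\cdot2^{-(1-\mu)(j-i)/2}\,w_j^\mu.$$
Consequently
$$|u_\sigma|\le C\theta\sup_{j\ge\max(i-1,0)}T_jw_j^\mu\quad\text{on }\Omega_i.$$

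Fix $\theta$ so that also $C\theta\le1$ here. For the indices $j$ in this supremum, $\sigma\le4\sigma_j$ on $\Omega_i$. Therefore (1.9), (2.6) and (2.9) imply
$$S\le C+C\sum_{j\ge0}\sigma_jM(T_j)\int_\Omega w_j^{\mu q}.\tag{2.10}$$

If $n\ge7$, then $\int w_j^{\mu q}\le Cr_j^n\le C\rho_j^n$ by (1.6). So (2.10) gives $S\le C+C\varepsilon S$, and we fix $\varepsilon$ small enough to absorb the last term.

If $n=6$, then $\int_\Omega w_j^{3/4}\le C(\int_\Omega w_j)^{3/4}\le Cr_j^3$. So the sum in (2.10) is at most $C\sum\sigma_jr_j$. This is bounded, since $\sigma_j\le2^{j/8}$ and $r_j\le C2^{-j/4}$.

Letting $N\to\infty$ proves (2.8).

**Step 6. Conclusion.** With $\theta$ and $\varepsilon$ now fixed, the definition of $T_j$ gives, in both cases,
$$\kappa\big(1/M(T_j)\big)\le C4^{-j}E_j^{6/n}.$$
Using the subadditivity of $t^{n/(n+3)}$ and then Young's inequality, we obtain
$$\int_{T_{j-1}}^{T_j}\Big[t^2\kappa\Big(\frac1{M(t)}\Big)\Big]^{\frac n{2n+6}}\frac{dt}t\le C\,d_j^{\frac n{n+3}}E_{j-1}^{\frac3{n+3}}\le C\big(d_j\sigma_j^{-3/n}+\sigma_{j-1}E_{j-1}\big).$$
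The second term is summable by (2.8). The first is summable because
$$d_j\sigma_j^{-3/n}\le C\int_{\sigma_j}^{\sigma_{j+1}}y^{-1-3/n}\,dy.$$
Thus $\mathcal I(M)<\infty$, contrary to the hypothesis. ∎

The converse requires no further condition on $M$.

**Theorem 2.2.** *Let $A=-\Delta$ and $\mathcal I(M)<\infty$. There is a nonnegative $v\in C^\infty(\overline\Omega\times\mathbf R^2)$, convex in $(u,f)$ and satisfying (1.3), such that*
$$\min_HJ<\inf_{H\cap L^\infty(\Omega)}J.\tag{2.11}$$
*This $J$ has no critical point in $H\cap L^\infty(\Omega)$. If (1.1) holds, it has no local minimum point in $W_0^1L_M^*(\Omega)$, either for the norm of that space or for $\|\cdot\|_M$.*

*Proof.* Necessarily $n\ge6$. We may assume that $0\in\Omega$, and we use the variable $s=\log(1/|x|)$. We first construct an unbounded control of finite energy. We then penalize violations of a linear relation that it satisfies with its state.

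**Step 1. The profile.** The numbers
$$d_k=\big[4^k\kappa(1/M(2^k))\big]^{\frac n{2n+6}},\qquad k\ge1,$$
are summable, because $\mathcal I(M)<\infty$. For a small $\varepsilon>0$ define
$$s_k=\frac1n\log\frac{M(2^k)}{d_k},\qquad h(s)^2=e^{(n-6)s}\sum_k\frac{d_k}{\cosh(\varepsilon(s-s_k))}\qquad(n\ge7),$$
$$s_k=\frac17\log\big(e+M(2^k)\big),\qquad h(s)^2=7s\sum_k\frac{d_k}{\cosh(\varepsilon\log(s/s_k))}\qquad(n=6),$$
with $h>0$. In both cases $s_k\to\infty$. Keeping only the $k$-th term of the sum gives
$$h(s_k)\ge2^k/d_k.\tag{2.12}$$

The first three derivatives of $1/\cosh$ are bounded in absolute value by $C/\cosh$. For $n\ge7$ it follows that
$$h^{(i)}=\Big(\big(\tfrac{n-6}2\big)^i+O(\varepsilon)\Big)h,\qquad i=1,2,3.$$
For $n=6$ and $s\ge1$ it follows that
$$h'=\big(\tfrac12+O(\varepsilon)\big)h/s,\qquad|h''|+|h'''|\le Ch/s^2.$$

Put $F=(n-2)h'-h''$. Fix $\varepsilon$ small, and then $s_*$ large. We have $h(s)\to\infty$ and, for $s\ge s_*$,
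$$0<h'\le\frac{n-4}2\,h,\qquad0<F\le Ch',\qquad\lambda:=e^{-2s}\frac hF\le1.\tag{2.13}$$
Termwise integration gives
$$\int_{s_*}^\infty(F^2+F'^2)\,e^{-(n-6)s}\,ds\le C\sum_kd_k<\infty.\tag{2.14}$$

Let $b=e^{ns}F/h^2$. We claim that
$$b(s)\le C\,2^{-k}M(2^k)\qquad\text{for }s_*\le s\le s_k.\tag{2.15}$$
For $n\ge7$ we have $b\le Ce^{ns}/h$. The function $e^{ns}/h$ is increasing, so (2.12) applies. For $n=6$ we have $b\le Ce^{6s}\le C(e+M(2^k))^{6/7}$. This suffices, since $4^{-k}\log M(2^k)\to\infty$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Choose $k_0$ with $s_k\ge s_*+1$ for all $k\ge k_0$, and put
$$T(s)=2^{k_0+1}+\sum_{k\ge k_0}2^{k+2}\chi(s-s_k).$$
This function is smooth and tends to infinity. If $k\ge k_0$ is the least index with $s\le s_k$, then $T(s)\ge2^{k+1}$. So (2.15) gives
$$b(s)\le C\,\frac{M(T(s)/2)}{T(s)},\qquad s\ge s_*.\tag{2.16}$$

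By (2.13), $\int_s^\infty F/h^2\le C/h(s)$ and $h(s_k)\le Ch(s_k-1)$. With (2.12), this gives
$$\int_{s_*}^\infty T\,\frac F{h^2}\,ds\le C+C\sum_kd_k<\infty.$$
We can therefore choose $s_0\ge s_*+2$ so large that $\{|x|\le e^{2-s_0}\}\subset\Omega$, that $h(s_0)\ge4$, and that
$$\int_{s_0}^\infty(T+1)\frac F{h^2}\,ds\le\frac12.\tag{2.17}$$

Let $u_*=\chi(s-s_0+1)h(s)$ and $f_*=-\Delta u_*$ away from the origin. For $s\ge s_0-1$ we have $u_*=h$ and $f_*=e^{2s}F$, so that $u_*=\lambda f_*$. The bounds on $h$ and (2.14) show that $u_*\in W^{2,2}(\Omega)\cap H$ and $f_*\in H$; the origin is removable. Hence $u_*=Rf_*$.

**Step 2. The integrand.** Let $Q(t)=\int_{-\infty}^t\chi(y-1)\,dy$. This function is smooth, convex and nonnegative, its first two derivatives are bounded, and $t-1\le Q(t)\le t_+$. Put
$$v_1=\chi(s-s_0)\,b(s)\,Q\big(u-\lambda(s)f-T(s)\big),$$
$$v_2=\chi(s-s_0)\,\chi(s_0+1-s)\,Q\big(h(s)-u\big).$$
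Both are taken to be $0$ at $x=0$ and wherever the cut-off factors vanish. They are convex in $(u,f)$ and vanish along $(u_*,f_*)$.

The function $v_1$ vanishes where $|u|+|f|\le T(s)$. Since $T\to\infty$, it is smooth also at $x=0$. Where $|u|+|f|>T(s)$, the function $v_1$ and its first two derivatives in $(u,f)$ are bounded by $Cb\,(|u|+|f|)$. By (2.16),
$$b\,(|u|+|f|)\le CM\Big(\frac{|u|+|f|}2\Big)\le C\big(M(u)+M(f)\big).$$
The function $v_2$ is smooth and has linear growth, and its first two derivatives in $u$ are bounded. So $v_1+v_2$ satisfies (1.3).

**Step 3. The cost of a bounded control.** Let $f\in H\cap L^\infty(\Omega)$. Then $u=Rf\in W^{2,2}(\Omega)\cap C^1(\overline\Omega)$. For $s\ge s_0$ put $w=u-\lambda f$, and denote spherical means by a bar.

The state equation gives $(n-2)\bar u'-\bar u''=e^{-2s}\bar f$. For $z=\bar u/h$ this becomes
$$\big(e^{-(n-2)s}h^2z'\big)'=e^{-(n-2)s}F\,\bar w .$$
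Since $\bar u$ and $\bar u'$ are bounded, both $z$ and $e^{-(n-2)s}h^2z'$ tend to $0$ at infinity. Integrating twice, we get
$$z(s)=\int_s^\infty e^{-(n-2)\tau}F(\tau)\,\bar w(\tau)\int_s^\tau\frac{e^{(n-2)y}}{h(y)^2}\,dy\,d\tau .$$

By (2.13), the logarithmic derivative of $e^{(n-2)y}h(y)^{-2}$ is at least $2$. So the inner integral is at most $\frac12e^{(n-2)\tau}h(\tau)^{-2}$. Moreover $w\le T+1+Q(w-T)$. Using (2.17), we find
$$z(s)\le\frac14+\frac1{2|S^{n-1}|}\int_\Omega v_1(x,u,f)\,dx,\qquad s\ge s_0.$$

Thus either $\int v_1\ge|S^{n-1}|/2$, or $\bar u\le h/2$ on $[s_0,s_0+1]$. In the second case the spherical mean of $Q(h-u)$ is at least $h/2-1\ge1$ on that interval. Then $\int v_2$ is at least the volume of the annulus $\{s_0\le s\le s_0+1\}$. In either case
$$\int_\Omega(v_1+v_2)(x,u,f)\,dx\ge c_*>0,$$
where $c_*$ does not depend on $f$.

Take $v=N(v_1+v_2)$ with $Nc_*>c\|f_*\|^2_{W^{1,2}}$. Then $J(f_*)=c\|f_*\|_{W^{1,2}}^2$, and (2.11) follows.

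**Step 4. Absence of critical points.** Suppose that the first variation of $J$ at a bounded $f\in H$ vanishes on $C_0^\infty(\Omega)$. The functions $v_u$ and $v_f$ are bounded along $(Rf,f)$, so the Euler identity extends by density to all test functions in $H$. By convexity, $f$ then minimizes $J$ on $H$. This contradicts (2.11).

Under (1.1), a local minimum point in $W_0^1L_M^*(\Omega)$, for either norm, would be such an $f$. ∎

We can now answer the question of Section 1.2 in the setting of [1].

**Theorem 2.3.** *Let $M$ satisfy (1.1). Consider the statement: for every $A$ as in Section 1.2 and every $v\in\mathcal V_M$, problem (1.2) has a solution in $W_0^1L_M^*(\Omega)$.*

1. *For $n=3,4,5$ it is true.*
2. *For $n=6$ it is true if and only if*
$$\int^\infty\Big(\frac{t^2}{\log M(t)}\Big)^{1/3}\frac{dt}t=\infty.$$
3. *For $n=7$, provided that $M(t)/t^q$ is eventually nondecreasing for some $q>5$, it is true if and only if*
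$$\int^\infty\Big(\frac{t^{14}}{M(t)}\Big)^{1/20}\frac{dt}t=\infty.$$
4. *For $n\ge8$ it is false.*

*The same holds if $v$ is restricted to smooth convex integrands satisfying (1.3).*

*Proof.* Combine Theorems 2.1 and 2.2. For $n\le5$ we always have $\mathcal I(M)=\infty$. For $n\ge8$ we have $2n/(n-6)\le n<p$, so (1.1) forces $\mathcal I(M)<\infty$. ∎

Existence carries over to the convex cases of the constrained problems of [1].

**Theorem 2.4.** *Let $M$ satisfy the hypotheses of Theorem 2.1. For $0\le k\le l+l'$ let*
$$J_k(f)=\int_\Omega v_k(x,Rf,f)\,dx+c_k\|f\|^2_{W^{1,2}},$$
*where $v_k\in\mathcal V_M$, $c_k\ge0$ and $c_0>0$. For $k>l$, suppose that $c_k=0$ and that $v_k$ is affine in $(u,f)$. Consider the problem*
$$J_0\to\min,\qquad J_k\le0\quad(1\le k\le l),\qquad J_k=0\quad(k>l).$$
*Suppose that some $f\in H$ with $J_0(f)<\infty$ satisfies the constraints, with all inequalities strict. Then the problem has a unique solution in $H$, and this solution belongs to $C^1(\overline\Omega)\cap W_0^1L_M^*(\Omega)$.*

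*Proof.* The direct method gives a unique solution in $H$. The map $(J_k)_{k>l}$ is continuous and affine, and its range $Y$ is a finite-dimensional linear space. Bounded controls are dense in $H$, so they are mapped onto $Y$. All the $J_k$ are finite on them.

The Kuhn–Tucker separation argument in $\mathbf R^{l+1}\times Y$ therefore applies. It gives multipliers $\lambda_k$, nonnegative for $k\le l$, such that the solution minimizes $J_0+\sum_{k\ge1}\lambda_kJ_k$ on the set where all $J_k$ are finite. This functional has the form (1.2) with an integrand in $\mathcal V_M$. By Theorem 2.1, its unique minimizer on $H$ is of class $C^1(\overline\Omega)$. That minimizer lies in the set just described, so it coincides with the solution. ∎

**Remark.** The states of controls in $H$ belong to $W^{3,2}(\Omega)$. One might therefore expect solvability to be governed by the imbedding $W^{3,2}(\Omega)\subset L_M^*(\Omega)$, but it persists beyond that imbedding.

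If $n=6$ and $M(t)=\exp(t^2\log^\alpha t)$ for large $t$, then $\mathcal I(M)=\infty$ exactly when $\alpha\le3$. If $n\ge7$ and $M(t)=t^{2n/(n-6)}\log^\alpha t$ for large $t$, then (1.4) holds, and $\mathcal I(M)=\infty$ exactly when $\alpha\le(2n+6)/(n-6)$. In both cases the imbedding fails for every $\alpha>0$. We do not know whether (1.4) can be omitted from Theorem 2.1.

For $M(t)=e^{|t|}-|t|-1$, the N-function in the example of [1], the statement in Theorem 2.3 is true for $3\le n\le6$ and false for $n\ge7$.
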